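# From Orbits to Obstructions: The Limits of Model-Independent Safety for Underactuated Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric backstepping turns a configuration constraint into a control barrier function (CBF) whenever the constraint function is constant along the unactuated directions. This hypothesis is restrictive, but it involves neither the kinetic energy nor the potential. We determine how far any hypothesis of this kind can reach. For a compact constraint set and unbounded forces, we prove that every metric and potential admit a motion that stays safe forever if and only if the set contains a whole orbit of the unactuated distribution, or that distribution has no nowhere-zero section over the set. In all other cases, a suitable potential and a conformal rescaling of any given metric prevent every motion, from every state and under every input, from staying safe for one unit of time. The proof rests on an existence theorem of h-principle type that requires no integrability of the distribution. We also identify the configurations that are safe from rest in every model. Finally, we construct CBFs without finite escape when the unactuated distribution is tangent to the boundary of the set or to a closed submanifold of its interior. For a two-torque satellite, the results give a sharp model-independent misalignment threshold.

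## I. Introduction

Control barrier functions [2] reduce safety to an inequality that is affine in the input, and backstepping [3] is a principal way to construct them. De Sa, Ong and Ames [1] extended this construction to mechanical systems on a manifold $Q$. Let $\mathcal C_0=\{h_0\ge 0\}$ be the set of safe configurations and $\mathcal U$ the unactuated distribution. Their Theorem 2 produces a CBF on $TQ$ provided that

$$\mathcal U\subseteq \ker dh_0\quad\text{on a neighborhood of }\mathcal C_0. \tag{1}$$

They leave broader underactuation conditions to future work.

Condition (1) is *model-independent*: it can be checked from the actuator directions and the constraint alone, and its conclusion holds for every kinetic energy metric and every potential. Other constructions use more of the model. They assume a relative degree [4], or a product metric and a symmetry [5]. It is natural to ask how much further one can go without such information.

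The known obstructions do not answer this question. Those of [6], [7] concern a prescribed compact set of states with nonzero Euler characteristic, under continuous feedback. The analysis of diverging internal states in [8] concerns a prescribed CBF. Each leaves open that another safe set or another controller succeeds.

We give an obstruction that excludes all safe sets and all controllers at once, and we show that it is exact. For compact $\mathcal C_0$ and unbounded forces, we prove the following.

1. Every model has a motion that stays in $\mathcal C_0$ forever if and only if $\mathcal C_0$ contains an orbit of $\mathcal U$, or $\mathcal U$ has no nowhere-zero section over $\mathcal C_0$. Otherwise, there is a model in which no motion stays in $\mathcal C_0$ for unit time (Theorem 2).
2. A configuration is safe from rest in every model if and only if its orbit lies in $\mathcal C_0$ (Theorem 3).
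3. Every model has a CBF without finite escape if $\mathcal U$ is tangent to $\partial\mathcal C_0$, or to a closed submanifold of the interior (Theorem 4). Tangency to $\partial\mathcal C_0$ is also necessary for certifying all of $\mathcal C_0$, at zero unactuated velocity, in every model (Corollary 2).

The main step is Theorem 1, which decides when a compact set carries a function whose differential never annihilates $\mathcal U$. When $\mathcal U=TQ$, this question belongs to submersion theory [9]. For foliations, the closest result we know is Bertelson's h-principle [10], which assumes an openness condition on the foliation. Both rely on diffeomorphisms that preserve the distribution, and a nonintegrable distribution may have no nontrivial ones. We construct approximate ones instead.

We borrow four ideas. Intercepting all trajectories by small disjoint sets goes back to Wilson [11]. Conjugating a flow so that it meets a given open set appears in Fathi and Herman [12]. Logarithmic cutoffs underlie local flexibility [13]. The passage to mechanics uses the classical virial identity; see [14].

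Section II fixes the setting, and Section III proves Theorem 1. Section IV derives the safety results, which Section V applies to a satellite.

## II. Preliminaries

### A. Mechanical Systems and Their Orbits

Objects are smooth unless stated otherwise. Let $Q$ be a connected $n$-manifold without boundary, and let $\mathcal F\subset T^*Q$ be an input codistribution of constant rank $m$, with $1\le m<n$. Its coannihilator $\mathcal U\subset TQ$ has rank $k=n-m$. A vector field with values in $\mathcal U$ is called *unactuated*. We assume that zero is a regular value of $h_0$, and that $\mathcal C_0=\{h_0\ge0\}$ is compact, nonempty and different from $Q$.

A *model* is a pair $(g,V)$ consisting of a Riemannian metric and a potential. It determines the actuated distribution $\mathcal A=\mathcal U^\perp=\mathcal F^\sharp$ and the splitting $v=v^{\mathcal A}+v^{\mathcal U}$.

**Definition 1.** A *motion* of a model is a curve with locally absolutely continuous velocity such that, almost everywhere,

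$$\nabla_{\dot q}\dot q=-\operatorname{grad}V+F^\sharp,\qquad F(t)\in\mathcal F_{q(t)}. \tag{2}$$

A *safe motion* is a motion $[0,\infty)\to\mathcal C_0$.

No bound or feedback structure is imposed on $F$.

**Definition 2.** The *orbit* of $q$ is the set of points joined to $q$ by finite concatenations of integral curves of unactuated vector fields. The *core* of a compact set is the union of the orbits contained in it. We write $\Lambda$ for the core of $\mathcal C_0$.

A core is compact, since the ability to reach the complement of a compact set is an open condition. Each orbit is an immersed submanifold to which $\mathcal U$ is tangent [15], so a smooth curve tangent to $\mathcal U$ stays in one orbit. Orbits and cores do not depend on the model.

### B. Complete Control Barrier Functions

**Definition 3.** A function $h\in C^\infty(TQ)$ is a *CBF for $\mathcal C_0$* if $\mathcal C=\{h\ge0\}$ is nonempty, lies over $\mathcal C_0$, and

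$$\sup_{F\in\mathcal F_q}\dot h(v_q,F)>-\alpha(h(v_q))\qquad\forall v_q\in\mathcal C$$

for some locally Lipschitz $\alpha\in\mathcal K^e_\infty$. It *certifies* $q$ if $\mathcal C$ contains a vector of $\mathcal A_q$. It is *complete* if trajectories starting in $\mathcal C$ exist for all $t\ge0$ under every locally Lipschitz feedback that satisfies $\dot h\ge-\alpha(h)$ near $\mathcal C$.

Such feedbacks exist and render $\mathcal C$ forward invariant [1, Thm. 1, Cor. 1]. A complete CBF therefore yields safe motions.

Without completeness, the existence question is trivial. The function $h=h_0\|v^{\mathcal A}\|^2-1$ is a CBF for every system, because the supremum above is infinite throughout $\mathcal C$. We will verify completeness with the following criterion.

**Lemma 1.** *Fix a model, and let $\rho=(\rho_0^2+\|v^{\mathcal U}\|^2)^{1/2}$ with $\rho_0\ge1$. Then $\dot\rho$ does not depend on the force, and over $\mathcal C_0$,*

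$$|\dot\rho|\le c\,\big(1+\rho\|v^{\mathcal A}\|+\|v^{\mathcal A}\|^2\big), \tag{3}$$

*with $c$ independent of $\rho_0$. Consequently, a CBF for $\mathcal C_0$ is complete if $v^{\mathcal A}$ is bounded on $\mathcal C$.*

*Proof.* Let $\pi$ be the orthogonal projection onto $\mathcal U$. Differentiating $\pi^2=\pi$ gives $\pi(\nabla_v\pi)\pi=0$. Hence, by (2),

$$\tfrac{d}{dt}\tfrac12\|v^{\mathcal U}\|^2=\langle v^{\mathcal U},(\nabla_v\pi)v^{\mathcal A}\rangle-dV(v^{\mathcal U}).$$

This implies (3). If $v^{\mathcal A}$ is bounded, then $\rho$ grows at most exponentially, so the state stays in a compact set on bounded time intervals. ∎

Under (1), the CBF of [1] is $h_0-\frac\varepsilon2\|(v-\kappa)^{\mathcal A}\|^2$ for a suitable vector field $\kappa$. It certifies all of $\mathcal C_0$, and it is complete by Lemma 1. An arbitrarily small violation of (1) can destroy this conclusion.

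**Example 1.** Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. On $\mathbb R^2\setminus\{0\}$, consider

$$\ddot q=q+u\,(q-\epsilon Jq),\qquad h_0=(r-1)(2-r),\quad r=|q|.$$

Condition (1) holds for $\epsilon=0$. For every $\epsilon$, the output $r$ has relative degree two, and $h_0-\frac12(\dot r-h_0'(r))^2$ is a CBF of the type built in [4].

Now let $0<\epsilon\le1$ and $P=\langle \epsilon q+Jq,\dot q\rangle$. In $\mathcal C_0$, for every input,

$$\dot P=\epsilon(|\dot q|^2+|q|^2)\ge\epsilon\,(P^2/8+1).$$

Thus no motion stays in $\mathcal C_0$ for time $9/\epsilon$.

In this example, every trajectory of the unactuated field $\epsilon q+Jq$ leaves $\mathcal C_0$. We next determine when such a field exists.

## III. Unactuated Fields Without Trapped Trajectories

This section concerns only the distribution $\mathcal U$. We fix an auxiliary metric and set $\mathcal A=\mathcal U^\perp$. Vector fields, diffeomorphisms and compact sets live on an open set $M\subseteq Q$.

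### A. Clearing a Compact Set

**Definition 4.** A *full trajectory* of a vector field is an integral curve defined on all of $\mathbb R$. The field *clears* a compact set $L$ if none of its full trajectories lies in $L$.

The union of the full trajectories that lie in a given compact set is itself compact. The next lemma is classical; compare [16, §6.4].

**Lemma 2.** *A vector field $X$ clears $L$ if and only if $Xf>0$ on $L$ for some smooth $f$. In particular, clearing persists under uniformly small perturbations of $X$.*

*Proof.* If $Xf>0$ on $L$, then $f$ would be unbounded along a full trajectory in $L$, which is impossible.

Conversely, cut $X$ off away from $L$ so that its flow $\varphi_t$ is complete. No forward trajectory stays in $L$, since its limit set would contain a full trajectory. By compactness, there is a $T$ such that each trajectory from $L$ visits $M\setminus L$ before time $T$. Choose a smooth $a\ge0$ with zero set $L$, and set

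$$f(q)=\int_0^T(T-t)\,a(\varphi_tq)\,dt.$$

Integration by parts gives $Xf=-Ta+\int_0^Ta\circ\varphi_t\,dt$, which is positive on $L$. ∎

We will start from any nowhere-zero unactuated field and push it forward by a diffeomorphism, so that it clears the desired set. If $\mathcal U$ is not integrable, the resulting field need not be unactuated. A second step repairs this.

### B. Displacement by Slides

**Definition 5.** Let $(s,x)\in\mathbb R\times\mathbb R^{n-1}$ be coordinates on an open set $G\subseteq M$ in which $\partial_s$ is unactuated. Let $b$ be a function with compact support $S\subset G$ and $1+\partial_sb>0$. The diffeomorphism

$$\sigma(s,x)=(s+b(s,x),\,x),$$

extended by the identity, is called a *slide*.

For $a\in[0,1]$, let $\sigma_a$ be the slide with displacement $ab$. Then $\sigma_{a'}\sigma_a^{-1}$ is a slide supported in $S$, with displacement

$$(a'-a)\,b\circ\sigma_a^{-1}. \tag{4}$$

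**Lemma 3.** *Let $k\ge2$, let $K\subset M$ be a compact set containing no orbit, and let $X$ be a nowhere-zero vector field on $M$. Then $\phi_*X$ clears $K$ for some finite composition $\phi$ of slides.*

*Proof.* Call a slide *small* if $G$ carries a second coordinate system $(\xi,x')$ in which $\partial_\xi$ is unactuated and $\xi$ is one of the coordinates $x_i$. This can be arranged near any point of any chart as in Definition 5. Indeed, since $k\ge2$, some local unactuated field $Y$ satisfies $Yx_i=1$ for some $i$. Take $\xi=x_i$, and let $x'$ consist of independent first integrals of $Y$.

*Claim.* Let $L$ be compact, $B$ open, and $\sigma$ a small slide. If a nowhere-zero field $X$ clears $L\setminus B$, then its pushforward by a composition of two slides clears $L\setminus\sigma(B)$.

The equations $X\tilde\xi=\dots=X^{n+1}\tilde\xi=0$ define a submanifold of codimension $n+1$ in the space of $(n+1)$-jets of functions on $G$. By Thom's jet transversality theorem [17] and a cutoff, there is an arbitrarily $C^1$-small $b'\in C_c^\infty(G)$ such that $\tilde\xi=\xi+b'$ solves this system at no point of a fixed compact neighborhood of $S$.

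The map $\theta(\xi,x')=(\xi+b',x')$ is a slide close to the identity, so $X_1=\theta_*X$ still clears $L\setminus B$. Since $\xi\circ\theta=\tilde\xi$, the function $\xi$ is nonconstant on every integral arc of $X_1$ in $G$ through a point of $S$.

Let $O=M\setminus L$. Each full trajectory of $X_1$ in $L\cup S$ meets $O\cup B$. It therefore has one of two properties:

- it meets $(O\cup B)\setminus S$; or
- it contains a compact arc, lying in $O\cap G$ or in $B\cap G$, on which $\xi$ varies by more than some $c>0$.

Both properties persist for nearby trajectories. By compactness, one value of $c$ works for all of them.

Let $\psi$ be the slide with displacement $b\sin^2(\pi\xi/c)$. This is a slide because $\partial_s\xi=0$. It agrees with the identity where $\xi\in c\mathbb Z$, with $\sigma$ where $\xi\in c(\mathbb Z+\frac12)$, and with both outside $S$. Hence $\psi$ maps some point of each of these trajectories into $O\cup\sigma(B)$. Since $\psi^{-1}(L)\subseteq L\cup S$, the field $\psi_*X_1$ clears $L\setminus\sigma(B)$. This proves the claim.

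Each $q\in K$ is joined to a point outside $K$ by a concatenation of unactuated integral curves. By stopping soon after it first leaves $K$, we keep this path in $M$. Subdividing the path gives a composition of small slides that carries $q$, and hence a neighborhood of $q$, into $M\setminus K$.

Cover $K$ by finitely many such neighborhoods $B_1,\dots,B_l$. The field $X$ clears the empty set $K\setminus\bigcup_{j\le l} B_j$. Take $L=K\setminus\bigcup_{j<l}B_j$, and apply the claim to each slide that moves $B_l$, in turn. The resulting field clears $L$. Remove $B_{l-1},\dots,B_1$ in the same way. ∎

### C. Restoring the Unactuated Constraint

We measure the distance between subspaces of equal dimension by the norm of the difference of their orthogonal projections. The *defect* of a compactly supported diffeomorphism $\Phi$ is

$$\Delta(\Phi)=\sup_q\operatorname{dist}\big((\Phi^*\mathcal F)_q,\mathcal F_q\big).$$

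By duality, it is also the largest distance between $(\Phi^{-1})_*\mathcal U$ and $\mathcal U$. Pullback by a fixed $\Phi_1$ is Lipschitz on subspaces, so

$$\Delta(\Phi_2\Phi_1)\le\Delta(\Phi_1)+c(\Phi_1)\,\Delta(\Phi_2). \tag{5}$$

A slide may have a large defect. Its action on transverse discs, however, can be reproduced with almost none.

**Lemma 4.** *Let $k\ge2$ and let $\sigma$ be a slide. Let $T$ be a finite union of disjoint embedded closed $m$-discs, each contained in $G$ or disjoint from $S$. Suppose $T_a=\sigma_a(T)$ is transverse to $\mathcal U$ for all $a\in[0,1]$. Then there are diffeomorphisms $\Theta$ with $\Theta|_T=\sigma|_T$, with arbitrarily small defect, and with support in an arbitrarily small neighborhood of $S$.*

*Proof.* Fix $a^*\in[0,1]$ and a disc $D\subset G$ of $T_{a^*}$. Enlarge $D$ slightly and give it coordinates $z\in\mathbb R^m$. Flowing it along $\partial_s$ for a short time $\tau$ sweeps out a submanifold $N$ with coordinates $(\tau,z)$.

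Since $D$ is contractible, we can complete $\partial_s$ to a frame $\partial_s,Y_1,\dots,Y_{k-1}$ of $\mathcal U$ near $D$. The map

$$(\tau,y,z)\mapsto\exp_{(\tau,z)}\Big(\sum_i y_iY_i\Big)$$

gives coordinates near $D$ in which $\mathcal U=\ker dz$ along $N=\{y=0\}$. Thus $\mathcal F$ is spanned by the components of

$$\omega=dz-E\cdot(d\tau,dy),$$

where the matrix $E$ is $O(|y|)$. Choose these coordinate neighborhoods disjoint from each other and from the remaining discs.

Let $a,a'$ be close to $a^*$. The disc of $T_a$ corresponding to $D$ lies in $N$, close to $D$. Let $\hat b(\tau,z)$ be the restriction of (4) to $N$, multiplied by a fixed cutoff equal to one near $D$. For $a,a'$ close enough to $a^*$, we have $|\partial_\tau\hat b|<1$.

Choose $\chi_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,-2]$ and zero on $[0,\infty)$, with $|\chi_0'|\le1$. For small $\epsilon>0$, set

$$\chi(y)=\chi_0\big(\epsilon\log(|y|/\epsilon)\big),\qquad\chi(0)=1.$$

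Then $\chi$ is smooth, vanishes for $|y|\ge\epsilon$, and satisfies $|y|\,|d\chi|\le\epsilon$. Near each disc, define

$$\Theta(\tau,y,z)=\big(\tau+\chi(y)\hat b(\tau,z),\,y,\,z\big),$$

and extend by the identity. This diffeomorphism is supported within $O(\epsilon)$ of $S$, and it agrees with $\sigma_{a'}\sigma_a^{-1}$ on $T_a$.

Because $\Theta$ preserves $y$ and $z$, on its support we have

$$\Theta^*\omega-dz=O\big(|y|(1+|d\chi|)\big)=O(\epsilon),\qquad \omega-dz=O(\epsilon).$$

Hence $\Delta(\Theta)=O(\epsilon)$.

By compactness of $[0,1]$, finitely many such steps lead from $a=0$ to $a=1$. Compose them, choosing each $\epsilon$ after the preceding maps have been fixed. By (5), the composition has arbitrarily small defect. ∎

To use Lemma 4, we intercept all relevant trajectories with small balls and flatten those balls toward transverse discs. The tolerance in the interception must not depend on the size of the balls.

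**Lemma 5.** *Let $k\ge2$ and let $\sigma$ be a slide. If a nowhere-zero unactuated field $W$ on $M$ clears a compact set $L$, then some nowhere-zero unactuated field on $M$ clears $\sigma(L)$.*

*Proof.* By (4), $\sigma$ is a composition of arbitrarily $C^1$-small slides supported in $S$. We may therefore assume that $d\sigma_a(\mathcal A)$ is transverse to $\mathcal U$ for all $a\in[0,1]$. Fix a compact neighborhood $L_1$ of $L\cup S$, and a compact neighborhood $L_2$ of $L_1$.

*Step 1: disjoint intercepting sets.* Every full trajectory of $W$ in $L_2$ meets $M\setminus L$. By compactness, each such trajectory meets one of finitely many sets $B_j$ of the following kind: $B_j$ is an open Euclidean ball in a chart where $W=\partial_1$, and its closure lies in that chart and misses $L$.

A trajectory meets each sphere $\partial B_j$ only at isolated times. So each of these trajectories meets one of the disjoint open sets

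$$O_j=B_j\setminus\bigcup_{i<j}\overline{B_i}.$$

By compactness again, there are open sets $O_j'$, with compact closure in $O_j$, such that $W$ clears $L_2\setminus\bigcup_jO_j'$.

*Step 2: small intercepting balls.* On $O_j$, we use the chart of $B_j$. Let $c\ge1$ bound the Euclidean norms of both projections of the splitting $\mathbb R^n=\mathcal U_p\oplus\mathcal A_p$, for all $j$ and all $p\in\overline{B_j}$.

Let $\Gamma$ be a rotated copy of $9c\,\mathbb Z^n$ in whose basis $\partial_1$ has rationally independent coordinates. By Kronecker's theorem, every forward trajectory of $\partial_1$ is dense in $\mathbb R^n/\Gamma$. Hence there is an $R$ such that every segment of length $R$ parallel to $\partial_1$ passes at distance less than $\frac12$ from $\Gamma$.

For $w>0$, let $\mathcal P$ be the finite set of points $p\in w\Gamma$, taken in each chart $j$, for which $\overline B(p,4cw)\subset O_j$. These closed balls are pairwise disjoint. We claim:

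> $(\ast)$ There is an $\eta\in(0,1)$ such that, for all small $w$, every vector field $X$ with $\|X-W\|\le\eta\|W\|$ clears $L_2\setminus\bigcup_{p\in\mathcal P}B(p,w)$.

Choose $\eta$ so that every such $X$ clears $L_2\setminus\bigcup_j O_j'$, using Lemma 2, and satisfies $|X-\partial_1|\le1/(2R)$ on each $B_j$. A full trajectory of $X$ in $L_2$ then enters some $O_j'$. For the next $Rw$ units of time, it stays within $w/2$ of a straight segment. That segment passes at distance less than $w/2$ from some $p\in w\Gamma$. For small $w$, all of this happens inside $O_j$, and $p\in\mathcal P$. This proves $(\ast)$.

*Step 3: flattening the balls.* Write points near $p\in\mathcal P$ as $p+y+z$, with $y\in\mathcal U_p$ and $z\in\mathcal A_p$. Let $T$ be the union of the discs $\{p+z:|z|\le cw\}$. These discs miss $L$, and their tangent spaces are within $O(w)$ of $\mathcal A$. For small $w$, they satisfy the hypotheses of Lemma 4.

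Fix a nonincreasing function $\chi_1$ equal to one on $[0,1]$ and zero on $[\frac32,\infty)$. For $\delta\in(0,1)$, define on each $B(p,4cw)$

$$\Psi(p+y+z)=p+\Big[1-(1-\delta)\,\chi_1\big(\tfrac{|y|}{cw}\big)\,\chi_1\big(\tfrac{|z|}{cw}\big)\Big]y+z,$$

and extend by the identity. The bracket is positive and nondecreasing in $|y|$, so $\Psi$ is a diffeomorphism preserving each $B(p,4cw)$. It maps $B(p,w)$ to within $c\delta w$ of $T$. Its derivative is bounded independently of $w$ and $\delta$.

For every compactly supported diffeomorphism $\Theta$, we have

$$\Delta(\Theta\Psi)\le c_1\big(w+\Delta(\Theta)\big), \tag{6}$$

with $c_1$ independent of $w$, $\delta$ and $\Theta$. This is clear outside the balls. Let $q\in B(p,4cw)$, and let $\omega\in\mathcal F_p$ be a unit covector, regarded as constant in the chart. Since $\Psi$ moves points parallel to $\mathcal U_p$, we have $\Psi^*\omega=\omega$. Some $\omega'\in(\Theta^*\mathcal F)_{\Psi(q)}$ satisfies $\omega'-\omega=O(w+\Delta(\Theta))$. Therefore

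$$d\Psi_q^*\omega'=\omega+O\big(w+\Delta(\Theta)\big),$$

and this covector lies in $((\Theta\Psi)^*\mathcal F)_q$. All these subspaces have dimension $m$, and $\mathcal F_q$ is within $O(w)$ of $\mathcal F_p$. This gives (6).

*Step 4: choice of parameters.* First choose $w$ so small that the preceding steps apply, that $c_1w<\eta/2$, and that every ball $B(p,4cw)$ meeting $L_1$ lies in $L_2$. Next take $\Theta$ from Lemma 4, supported in $L_1$, with $c_1\Delta(\Theta)<\eta/2$.

The compact set $\Theta(T)=\sigma(T)$ misses $\sigma(L)$. We can therefore choose $\delta$ so that $\Phi=\Theta\Psi$ maps every $B(p,w)$ into the complement of $\sigma(L)$. Since $\sigma(L)\subseteq L_1$, it follows that

$$\Phi^{-1}(\sigma(L))\subseteq L_2\setminus\bigcup_{p\in\mathcal P}B(p,w).$$

Let $X$ be the orthogonal projection of $W$ onto $(\Phi^{-1})_*\mathcal U$. By (6), $\|X-W\|\le\eta\|W\|$. Thus $X$ is nowhere zero, and it clears $\Phi^{-1}(\sigma(L))$ by $(\ast)$. The field $\Phi_*X$ is unactuated, nowhere zero, and clears $\sigma(L)$. ∎

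**Theorem 1.** *For a compact set $K\subset Q$, the following are equivalent:*

*(i) some unactuated vector field clears $K$;*

*(ii) some $f\in C^\infty(Q)$ satisfies $df_q|_{\mathcal U_q}\ne0$ for all $q\in K$;*

*(iii) $K$ contains no orbit, and $\mathcal U$ has a nowhere-zero continuous section over $K$.*

*Proof.* Lemma 2 shows that (i) implies (ii).

Given (ii), the section $(\operatorname{grad}f)^{\mathcal U}$ is nowhere zero on $K$. If the core of $K$ were nonempty, then $df|_{\mathcal U}$ would vanish at a maximum of $f$ on the core, because the core is invariant under unactuated flows. So (iii) holds.

Assume (iii). Extending and smoothing the section gives a nowhere-zero unactuated field $W$ on a neighborhood $M$ of $K$. If $k=1$, a full trajectory of $W$ in $K$ would be a whole leaf of the line field $\mathcal U$, hence an orbit. So $W$ clears $K$.

If $k\ge2$, Lemma 3 gives a composition $\phi$ of slides such that $W$ clears $\phi^{-1}(K)$. Applying Lemma 5 once for each slide gives an unactuated field that clears $K$. In both cases, a cutoff extends the field to $Q$. ∎

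## IV. Model-Independent Safety

### A. The Obstruction

A conformal change of metric turns the field of Theorem 1 into the mechanism of Example 1.

**Lemma 6.** *Let $W$ be unactuated, let $Wf>0$ on a compact set $K$, and let $g_0$ be any metric. There are $\lambda,\mu>0$ such that the model*

$$g=e^{\lambda f}g_0,\qquad V=-\mu f$$

*has no motion $[0,1]\to K$. Moreover, $P=g(W,\dot q)$ increases along every motion in $K$. Both conclusions hold for all models sufficiently $C^1$-close to $(g,V)$ on $K$.*

*Proof.* Every admissible force annihilates $W$. Thus (2) gives the virial identity

$$\dot P=\tfrac12(\mathcal L_Wg)(\dot q,\dot q)-WV.$$

For large $\lambda$, the tensor

$$\mathcal L_Wg=e^{\lambda f}\big(\mathcal L_Wg_0+\lambda(Wf)\,g_0\big)$$

is positive definite on $K$. Choose $c>0$ such that, on $K$, the form $\frac12\mathcal L_Wg-c\,g(W,\cdot)^2$ is positive definite and $Wf>c$. Set $\mu=(\pi/c)^2$.

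Along any motion in $K$, we then have $\dot P\ge c(P^2+\mu)$. Hence

$$\tfrac{d}{dt}\arctan(P/\sqrt\mu)\ge c\sqrt\mu=\pi,$$

which cannot hold throughout $[0,1]$. The definiteness condition and the inequality $-WV>c\mu$ are $C^1$-open in the model. ∎

**Theorem 2.** *Every model has a safe motion if and only if at least one of the following holds:*

*(a) $\mathcal C_0$ contains an orbit of $\mathcal U$;*

*(b) every continuous section of $\mathcal U$ over $\mathcal C_0$ has a zero.*

*If both fail, then for every metric $g_0$ there is a model $(g,V)$, with $g$ conformal to $g_0$, that has no motion $[0,1]\to\mathcal C_0$. The same holds for all sufficiently $C^1$-close models. In particular, none of these models has a complete CBF for $\mathcal C_0$.*

*Proof.* Suppose (a) or (b) holds. By Theorem 1, every potential satisfies $dV_q|_{\mathcal U_q}=0$ at some $q\in\mathcal C_0$. Then $dV_q\in\mathcal F_q$, and the constant force $F=dV_q$ holds the system at rest at $q$.

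If both fail, Theorem 1 and Lemma 2 give an unactuated $W$ and a function $f$ with $Wf>0$ on $\mathcal C_0$. Apply Lemma 6. ∎

Any model-independent replacement for (1) that guarantees even one safe motion must therefore imply (a) or (b). This is so whatever barrier function or controller it uses. Alternative (b) never occurs for a robot with a passive revolute or prismatic joint, or for left-invariant actuation on a Lie group, since $\mathcal U$ then has a global nowhere-zero section.

**Corollary 1.** *Let $Q$ be compact, and let $\mathcal U$ be bracket generating with a nowhere-zero section. For every nonempty open set $O\subset Q$, however small, there is a model in which every motion $[0,1]\to Q$ enters $O$.*

*Proof.* By the Chow–Rashevskii theorem, $Q$ is a single orbit. Apply Theorem 1 and Lemmas 2 and 6 to $K=Q\setminus O$. ∎

We can also identify which configurations a model-independent theorem may certify. Here there is no topological exception.

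**Theorem 3.** *Let $q\in\mathcal C_0$.*

*(i) If $q\in\Lambda$, then every model has a safe motion from each initial velocity in $\mathcal U_q$, and in particular from rest.*

*(ii) If $q\notin\Lambda$, then some model has no motion $[0,1]\to\mathcal C_0$ with initial velocity in $\mathcal A_q$. In that model, no complete CBF certifies $q$.*

*Proof.* For (i), use the force to impose $\dot q\in\mathcal U$. This gives the Lagrange–d'Alembert equations

$$(\nabla_{\dot q}\dot q+\operatorname{grad}V)^{\mathcal U}=0,\qquad\dot q\in\mathcal U,$$

which define a smooth vector field on $\mathcal U$ [18]. Its solutions are motions, conserve energy, and stay in one orbit. Since $\Lambda$ is compact, solutions starting over $\Lambda$ exist for all time.

For (ii), call a point $p\in Q$ *exposed* if there is a smooth $f$ with $f(p)>0$ and $df|_{\mathcal U}\neq0$ on $\mathcal C_0\cap\{f\ge0\}$. Every point outside $\mathcal C_0$ is exposed, since we may take $f<0$ on $\mathcal C_0$.

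We show that $p$ is exposed if an integral curve $\gamma$ of an unactuated field $Y$ leads from $p$ to an exposed point. Let $f$ be the function for the endpoint. We may assume $f(p)\le0$. Subtract from $f$ a small positive regular value of $f\circ\gamma$. Then $f(p)<0$, and $f\circ\gamma$ has positive derivative at its first zero $s_1$.

The arc $\gamma([0,s_1])$ is embedded, since a self-intersection would produce an earlier zero. It therefore has a flow box $G$ for $Y$, which we take so small that $Yf>0$ on $G\cap\{f\ge0\}$. Choose a slide $\sigma$ along $Y$ in $G$ that carries $p$ slightly beyond $\gamma(s_1)$. The function $f\circ\sigma$ is positive at $p$ and equals $f$ outside a compact subset of $G$. Inside $G$, its $Y$-derivative is positive wherever its value is nonnegative. So $p$ is exposed.

It follows that every $q\notin\Lambda$ is exposed. Let $f$ be its function, and set $K=\mathcal C_0\cap\{f\ge0\}$. Choose an unactuated $W$ with $Wf=1$ near $K$. Choose a metric $g_0$ for which, near $K$, the field $W$ is a unit normal to $\ker df$. In the model of Lemma 6,

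$$P=e^{\lambda f}\,\tfrac{d}{dt}f(q(t))\quad\text{near }K.$$

An initial velocity in $\mathcal A_q$ gives $P(0)=0$. While the motion is in $K$, the quantity $P$ increases, so $f$ stays at least $f(q)>0$. A motion $[0,1]\to\mathcal C_0$ with this initial velocity would thus remain in $K$, contrary to Lemma 6. ∎

### B. A Backstepping Construction

Theorems 2 and 3 leave room to improve on (1). An invariant set of $\mathcal U$ need not be surrounded by other invariant sets, and nearby orbits may drift away from it at a rate proportional to $\|v^{\mathcal U}\|$. We handle this by confining the backstepping correction to a layer whose width is inversely proportional to the unactuated speed. The drift within that layer is bounded, so a bounded actuated velocity can oppose it.

**Theorem 4.** *Suppose that either*

*(a) $\mathcal U\subseteq\ker dh_0$ on $\partial\mathcal C_0$, and $Z=\mathcal C_0$; or*

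*(b) $Z$ is a nonempty compact embedded submanifold without boundary in the interior of $\mathcal C_0$, and $\mathcal U|_Z\subseteq TZ$.*

*Then every model has a complete CBF for $\mathcal C_0$. For each $q\in Z$ and $u\in\mathcal U_q$, its safe set contains a vector $v$ with $v^{\mathcal U}=u$. In particular, it certifies all of $Z$.*

*Proof.* Let $\rho$ be as in Lemma 1. Define

$$\text{(a)}\quad r=-h_0,\ \ \zeta=\rho r+2;\qquad\qquad\text{(b)}\quad r=\operatorname{dist}(\cdot,Z),\ \ \zeta=\rho r.$$

For small $r_0>0$, let the *layer* be $\{-r_0\le r\le0\}$ in case (a), and $\{0<r\le r_0\}$ in case (b). The layer lies in $\mathcal C_0$, and $r$ is smooth on it. Put $\nu=(\operatorname{grad}r)^{\mathcal A}$. After increasing the constant $c$ in (3), we have on the layer

$$\|(\operatorname{grad}r)^{\mathcal U}\|\le c|r|,\qquad c^{-1}\le\|\nu\|\le c. \tag{7}$$

In case (a), this holds because $\operatorname{grad}r$ is nonzero and orthogonal to $\mathcal U$ on $\partial\mathcal C_0$. In case (b), $\operatorname{grad}r$ is the velocity of a unit-speed normal geodesic, which is orthogonal to $\mathcal U$ when it leaves $Z$.

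Choose a nonincreasing function $\beta$ equal to $1$ on $(-\infty,1]$ and $-1$ on $[3,\infty)$, with $\beta(2)=0$ and $\beta'(2)<0$. Choose $\chi:\mathbb R\to[0,1]$ supported in $(\frac12,3)$ and equal to one on $[1,2]$. Set $\ell=c^2(2c+1)$, and define

$$h(v)=\beta(\zeta)-\tfrac12\|e\|^2,\qquad e=v^{\mathcal A}+\ell\,\chi(\zeta)\,\nu,$$

where the last term is zero wherever $\chi(\zeta)=0$. For $\rho_0\ge\max\{1,4/r_0\}$, the function $h$ is smooth on $TQ$.

On $\mathcal C$ we have $\zeta\le2$, so $\mathcal C$ lies over $\mathcal C_0$. If also $\zeta>\frac12$, then $\rho|r|\le2$ and the configuration lies in the layer. Hence $\|v^{\mathcal A}\|\le\sqrt2+\ell c$ on $\mathcal C$.

The function $\zeta$ depends only on $q$ and $v^{\mathcal U}$, and $\zeta\le2$ over $Z$. Given $q\in Z$ and $u\in\mathcal U_q$, the vector with $v^{\mathcal U}=u$ and $e=0$ therefore belongs to $\mathcal C$.

It remains to check the CBF inequality on $\mathcal C$. The force enters $\dot h$ only through the term $-\langle F;e\rangle$. If $e\ne0$, the supremum over $F$ is infinite.

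Suppose $e=0$, so that $h=\beta(\zeta)$. If $\zeta<1$, then $\dot h=0>-\alpha(1)$. If $1\le\zeta\le2$, then $v^{\mathcal A}=-\ell\nu$. Using (3), (7) and $\rho|r|\le2$, we obtain

$$\begin{aligned}\dot\zeta&=\rho\,dr(v^{\mathcal A})+\rho\,dr(v^{\mathcal U})+r\dot\rho\\&\le\rho\,(-\ell c^{-2}+2c)+2c\,(1+\ell c+\ell^2c^2)\\&\le-\rho_0+2c\,(1+\ell c+\ell^2c^2).\end{aligned}$$

This is negative for large $\rho_0$. Then $\dot h=\beta'(\zeta)\dot\zeta\ge0$, with strict inequality when $h=0$. Thus $h$ is a CBF for any $\alpha$, and it is complete by Lemma 1. ∎

**Corollary 2.** *Every model has a complete CBF that certifies all of $\mathcal C_0$ if and only if $\mathcal U\subseteq\ker dh_0$ on $\partial\mathcal C_0$.*

*Proof.* Sufficiency is Theorem 4(a). For necessity, Theorem 3 gives $\Lambda=\mathcal C_0$. Every unactuated flow then preserves $\mathcal C_0$ in both time directions, so $\mathcal U$ is tangent to the boundary. ∎

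**Example 2.** On the torus, let $\mathcal U$ be spanned by $\partial_x+\sin y\,\partial_y$. Its only closed orbits are $y=0$ and $y=\pi$, and nearby orbits spiral onto them in forward or backward time. Under (1), $\partial\mathcal C_0$ would consist of closed orbits, and $h_0$ would vanish on a neighborhood of them. So no constraint satisfies (1). However, Theorem 4(a) applies to $h_0=\sin y$, and Theorem 4(b) applies to every constraint whose interior contains the circle $y=0$.

## V. Application to the Satellite

Consider the satellite of [1], with $Q=SO(3)$ and torques about the body axes $e_1$ and $e_2$. The distribution $\mathcal U$ is spanned by the nowhere-zero field $R\hat e_3$. Let the heat shield have unit body normal $\mathbf n$, at an angle $\vartheta\in[0,\pi/2]$ from $e_3$. For a safe angle $\theta\in(0,\pi/2)$, take

$$h_0(R)=e_3^\top R\,\mathbf n-\cos\theta.$$

The case $\vartheta=0$ is the one treated in [1].

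Along an orbit, $Re_3$ is fixed and $R\mathbf n$ sweeps a circle of angular radius $\vartheta$ about it. This circle lies in the safe cap exactly when $\angle(Re_3,e_3)+\vartheta\le\theta$. Therefore

$$\Lambda=\{R:\angle(Re_3,e_3)\le\theta-\vartheta\}.$$

If $\vartheta<\theta$, then $\Lambda$ is itself a constraint set satisfying (1). The construction of [1] certifies all of $\Lambda$ in every model. By Theorem 3, no model-independent result can certify one more configuration with a complete CBF. For this actuation, the theorem of [1] is thus optimal once it is applied to the core.

If $\vartheta>\theta$, then $\Lambda$ is empty. Theorem 2 gives a potential and a conformal multiple of the rigid-body metric for which no torques keep the shield in the cap for unit time. The model-independent threshold for the existence of safe motions is therefore exactly $\vartheta=\theta$.

With only one torque, $\mathcal U$ is left-invariant of rank two, and any two independent elements generate $\mathfrak{so}(3)$. By Corollary 1, every nonempty open set of forbidden attitudes is then unavoidable in some model.

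The obstructing models need not be rigid bodies. These results allow a particular satellite to be safe beyond the threshold, but any proof of its safety must use information about its inertia or potential.

## VI. Conclusion

For compact configuration constraints and unbounded forces, we determined exactly when the actuation geometry alone guarantees a safe motion, and exactly which configurations it makes safe from rest. For certifying the whole constraint set by a complete CBF in every model, the hypothesis of geometric backstepping can be weakened to tangency along the boundary and no further.

Our construction of CBFs on smaller sets requires an invariant submanifold in the interior. For other nonempty cores, and under the topological alternative of Theorem 2, we proved only that safe motions exist. Whether every model also has a complete CBF in those cases remains open.

## References

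[1] M. de Sa, P. Ong, and A. D. Ames, "From bundles to backstepping: Geometric control barrier functions for safety-critical control on manifolds," arXiv:2510.20202, 2025.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] A. J. Taylor, P. Ong, T. G. Molnar, and A. D. Ames, "Safe backstepping with control barrier functions," *IEEE Conf. Decision and Control*, 2022.

[4] M. H. Cohen, R. K. Cosner, and A. D. Ames, "Constructive safety-critical control: Synthesizing control barrier functions for partially feedback linearizable systems," *IEEE Control Syst. Lett.*, vol. 8, 2024.

[5] M. de Sa and A. D. Ames, "Constructive safety-critical control for a class of underactuated systems: A hierarchical approach," arXiv:2610.10987, 2026.

[6] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," *J. Geom. Mech.*, vol. 14, 2022.

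[7] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[8] J. J. Choi, C. J. Tomlin, S. Sastry, and K. Sreenath, "When are safety filters safe? On minimum phase conditions of control barrier functions," arXiv:2508.07684, 2025.

[9] A. Phillips, "Submersions of open manifolds," *Topology*, vol. 6, 1967.

[10] M. Bertelson, "A h-principle for open relations invariant under foliated isotopies," arXiv:math/0011045, 2000.

[11] F. W. Wilson, "On the minimal sets of non-singular vector fields," *Ann. of Math.*, vol. 84, 1966.

[12] A. Fathi and M. R. Herman, "Existence de difféomorphismes minimaux," *Astérisque*, vol. 49, 1977.

[13] C. Bär and B. Hanke, "Local flexibility for open partial differential relations," *Comm. Pure Appl. Math.*, vol. 75, 2022.

[14] J. F. Cariñena, F. Falceto, and M. F. Rañada, "A geometric approach to a generalized virial theorem," arXiv:1209.4584, 2012.

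[15] H. J. Sussmann, "Orbits of families of vector fields and integrability of distributions," *Trans. Amer. Math. Soc.*, vol. 180, 1973.

[16] J. J. Duistermaat and L. Hörmander, "Fourier integral operators. II," *Acta Math.*, vol. 128, 1972.

[17] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*. Springer, 1973.

[18] F. Bullo and A. D. Lewis, *Geometric Control of Mechanical Systems*. Springer, 2005.
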